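# Fair Best Arm Identification at Every Confidence Level: A Sharp Threshold for the Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair Best Arm Identification (BAI), each arm must receive a prescribed share of the expected number of pulls. When the shares depend on the unknown means, the algorithm of Russo and Vannella is only known to meet them as the risk δ tends to zero. We determine how far this guarantee can be improved. Every continuous constraint with finite characteristic time can be met exactly, at every δ and on every instance, with asymptotically optimal sample complexity. The cost appears in the variance of the stopping time. Suppose that the constraints claim a fraction $1-\varepsilon$ of the pulls, with $\varepsilon\to0$, and have a kink, as common gap-based rules do. Let $L=\log(1/\delta)$. At $\varepsilon=\kappa/\sqrt{L\log L}$, the optimal local worst-case variance jumps from order $L$ to order $L/\varepsilon$. The constant κ is explicit and involves Bernstein's constant from approximation theory. At $\varepsilon=0$, moments of order α can be kept locally bounded if and only if $\alpha<3/2$.

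## I. Introduction

An experiment that searches for the best of several options also allocates a resource among them, such as transmission slots or exposure to users. Russo and Vannella [1] introduced fair BAI to control this allocation. Their constraints bound from below the ratio between the expected number of pulls of each arm and the expected stopping time. They found the optimal sample complexity, $T_p^\star\log(1/\delta)$, and attained it with the algorithm F-TaS.

For constant rates, F-TaS is fair at every δ. For rates that depend on the means, which include proportional fairness, its guarantee is asymptotic. Two of the limitations listed in [1] are this asymptotic guarantee and the absence of a variance analysis. We show that the first can be removed, and that the variance measures the cost of removing it. The contributions are the following, with proofs in the appendices.

1. *A sharp variance lower bound.* In §IV we consider rules with a kink that leave a fraction ε of the pulls unconstrained. If ε is below $\kappa/\sqrt{L\log L}$, every exactly fair algorithm with optimal sample complexity has variance $\Omega(L/\varepsilon)$ somewhere near the kink.

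2. *The price of a full budget.* If $\varepsilon=0$, no exactly fair algorithm has a locally bounded moment of order 3/2. Under the sample-path notion of fairness in [1], even the mean is infinite.

3. *Matching algorithms.* In §V we attain exact fairness and optimal sample complexity for continuous constraints. We also attain variance $O(L)$ above the threshold, variance $O(L/\varepsilon)$ below it, and all moments of order less than 3/2 at $\varepsilon=0$.

4. *An example.* In §VI we apply the results to the agonistic rule from the experiments of [1]. With three arms, $\kappa\approx0.0440$.

## II. Related Work

The closest work is [1], which builds on Track-and-Stop [2]. Gan et al. [3] extend it to contextual experiments, with per-round guarantees for pre-specified rates. Constraints on subpopulations [4] restrict the recommended arm rather than the sampling. Stopping times with light tails are obtained for unconstrained BAI in [5].

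*Response-adaptive designs* also target an allocation that depends on the means. The convergence and efficiency results of [6], [7] are asymptotic and concern differentiable targets.

*Unbiased estimation* explains why a kink matters. Doss and Sethuraman [8] show that, when no unbiased estimator exists, vanishing bias forces unbounded variance. Hirano and Porter [9] prove such an impossibility for non-differentiable functionals. Estimating a non-smooth function through a best approximation goes back to Lepski, Nemirovski and Spokoiny [10]. Cai and Low [11] obtained Bernstein's constant this way for the $\ell_1$ norm of a normal mean vector. We use that idea in an adaptive experiment, where the pull counts both act as the estimator and determine the information available.

*Bernoulli factories* [12]–[15] relate the smoothness of a function to the number of samples needed to simulate it. Sample-path fairness is a problem of this type. Our decomposition by running time follows the converse arguments of [14], [15]. Our balancing step uses randomized telescoping [16], with signed corrections shifted to become nonnegative as in [15].

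To our knowledge, exact model-dependent fairness in BAI, the variance threshold and the exponent 3/2 are new.

## III. Problem Setting

### A. Bandit Model

There are $K\ge2$ arms, and pulling $a_t$ gives a reward $r_t\sim\mathcal N(\theta_{a_t},1)$. Let Θ be the open set of mean vectors with a unique best arm $a^\star$, and let $\Delta_a=\theta_{a^\star}-\theta_a$. An algorithm may randomize. It stops at a time $\tau\ge1$, having pulled arm $a$ a total of $N_a$ times. It is δ-PAC if, for every $\theta\in\Theta$, it stops almost surely and errs with probability at most δ. We write $L=\log(1/\delta)$, and $|\cdot|$ for the Euclidean norm.

Fairness rates are a continuous map $p:\Theta\to[0,1]^K$ with $\sum_ap_a\le1$. For $w$ in the simplex Σ, set
$$T(w,\theta)=2\max_{a\ne a^\star}\frac{w_a^{-1}+w_{a^\star}^{-1}}{\Delta_a^2},\qquad T_p^\star(\theta)=\min_{w\in\Sigma,\ w\ge p(\theta)}T(w,\theta).$$
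We assume that $T_p^\star$ is finite on Θ. The minimizer is $w_p^\star(\theta)$, and $w^\star(\theta)$ is the minimizer for $p=0$.

### B. Exact Fairness

**Definition III.1.** An algorithm is *exactly $p$-fair* on $U\subseteq\Theta$ if, for all $\theta\in U$, we have $\mathbb E_\theta\tau<\infty$ and
$$\mathbb E_\theta N_a\ge p_a(\theta)\,\mathbb E_\theta\tau\quad\text{for every arm }a.$$

This is the model-dependent constraint of [1] with the limit $\delta\to0$ removed. The lower bound argument of [1] gives $\mathbb E_\theta\tau\ge T_p^\star(\theta)\log(1/(2.4\delta))$ for such algorithms when they are δ-PAC.

The variance results concern rates $p=(1-\varepsilon)q$. Here the *rule* $q:\Theta\to\Sigma$ is continuous with positive coordinates, and ε is the *slack*. In the notation of [1], $\varepsilon=1-p_{\rm sum}$.

**Definition III.2.** The rule $q$ has a *kink* at $\theta^\circ\in\Theta$ if
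$$q(\theta)=A(\theta)+b\,|\langle u,\theta-\theta^\circ\rangle|+\varphi(\theta),\tag{1}$$
where $A$ is affine, $b,u\in\mathbb R^K$ are nonzero, $\varphi(\theta^\circ)=0$, and the Lipschitz constant of φ on the ball of radius ρ around $\theta^\circ$ tends to zero with ρ.

This covers every $C^1$ function of θ and $|\langle u,\theta-\theta^\circ\rangle|$ whose derivative in the last argument is nonzero at $(\theta^\circ,0)$. Such rules arise from maxima, minima and clipping. Since $\sum_aq_a=1$, we have $\sum_ab_a=0$, $\sum_aA_a\equiv1$ and $\sum_a\varphi_a\equiv0$.

From now on, $U\subset\Theta$ is a closed ball centered at $\theta^\circ$.

**Definition III.3.** A family of δ-PAC algorithms is *efficient* on $U$ if $\mathbb E_\theta\tau_\delta/L\to T_q^\star(\theta)$ uniformly on $U$ as $\delta\to0$. Its local variance is $V_\delta=\sup_{\theta\in U}\operatorname{Var}_\theta(\tau_\delta)$.

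When $\varepsilon=\varepsilon_\delta\to0$, we have $T_p^\star\to T_q^\star$ uniformly on $U$. Efficiency then means matching the lower bound of [1].

## IV. Lower Bounds and the Price of Exact Fairness

### A. Variance lower bound

Bernstein's constant is
$$\beta=\inf_f\ \sup_{x\in\mathbb R}\big||x|-f(x)\big|=0.28016\ldots,$$
where $f$ ranges over the entire functions of exponential type at most one that are real on ℝ [17], [18]. The proofs use only this definition.

Let $q$ have a kink at $\theta^\circ$, and write $T=T_q^\star(\theta^\circ)$. Define
$$\Omega=\{w\in\Sigma:T(w,\theta^\circ)\le T\},\qquad v=\frac1T\min_{w\in\Omega}\sum_a\frac{u_a^2}{w_a},\qquad \kappa=\beta\,\|b\|_1\sqrt v.\tag{2}$$
The compact convex set Ω contains the allocations, fair or not, that identify the best arm at least as fast as $q(\theta^\circ)$. Using one of them for $TL$ rounds, the smallest variance with which the empirical means estimate $\langle u,\theta\rangle$ is $v/L$.

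**Theorem IV.1.** *Let $\varepsilon_\delta>0$ satisfy $\limsup_{\delta\to0}\varepsilon_\delta\sqrt{L\log L}<\kappa$. For every $U$, every family that is efficient and exactly $(1-\varepsilon_\delta)q$-fair on $U$ satisfies*
$$\liminf_{\delta\to0}\frac{V_\delta}{L/\varepsilon_\delta}>0.$$

The proof (App. A-B) magnifies a window of width ε around the kink. If the variance were $o(L/\varepsilon)$, the rescaled expected counts would converge along a subsequence to an entire function. The δ-PAC property bounds the exponential type of this limit. Fairness forces it to approximate $|x|$ better than that type allows.

### B. The price of a full budget

When $\varepsilon=0$, as in proportional fairness, the obstruction holds at each fixed δ and requires no efficiency assumption.

**Theorem IV.2.** *If $q$ has a kink at $\theta^\circ$, every algorithm that is exactly $q$-fair on $U$ satisfies $\sup_{\theta\in U}\mathbb E_\theta[\tau^{3/2}]=\infty$.*

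The sample-path constraint of [1] is more expensive still.

**Proposition IV.1.** *Let $q$ have a kink at $\theta^\circ$. Suppose that, for all $\theta\in U$, an algorithm stops almost surely and satisfies $\mathbb E_\theta[N_a/\tau]\ge(1-\varepsilon)q_a(\theta)$ for every $a$. Then*
$$\mathbb E_{\theta^\circ}\tau\ge(1-o(1))\frac{|u|^2\|b\|_1^2}{8\varepsilon}\quad\text{as }\varepsilon\to0,$$
*uniformly over such algorithms. For $\varepsilon=0$, $\mathbb E_{\theta^\circ}\tau=\infty$.*

Together with Theorem V.1 below, this separates the two notions of fairness in [1] at every fixed δ.

## V. The Test-and-Balance Algorithm

The algorithm has three phases. A *design* samples close to the optimal allocation, a *test* selects the recommended arm, and a *balancing* phase corrects the expected counts. Whenever a non-integer number of pulls is prescribed, it is rounded at random to an adjacent integer so as to preserve its mean.

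### A. Sampling rule

The design computes a pilot estimate $X$ of θ. It then raises the counts to slightly more than $L\,T_p^\star(X)w_p^\star(X)$.

To reach the constant κ, the design occasionally switches to an allocation that nearly attains the minimum in (2). On these runs it estimates the pilot's error and compensates by moving pulls between arms. The total number of pulls is unchanged up to rounding, so the variance of τ remains of order $L$.

Balancing uses *probes*. A probe $(n,\psi,\pi)$ has an integer $n$, a bounded function $\psi:\mathbb R^K\to[0,\infty)^K$, and a probability $\pi>0$ of being run. It pulls each arm $n$ times, computes the means $Y$ of these fresh samples, and pulls each arm $a$ another $\psi_a(Y)/\pi$ times. Its contribution to the expected counts is
$$\pi n\mathbf 1+P_{1/n}\psi(\theta),\tag{3}$$
where $P_s$ denotes convolution with $\mathcal N(0,sI)$. A *routine* is a countable list of probes with total probability at most one, of which at most one is run.

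### B. Stopping rule

Let $N(t)$ and $\hat\theta(t)$ be the counts and empirical means after $t$ rounds. We use the likelihood ratio statistic of [2], $Z(t)=t/T(N(t)/t,\hat\theta(t))$. After the design, the algorithm sweeps through all arms as long as
$$Z(t)<L+\log(Kt^4).\tag{4}$$
It then fixes the empirical best arm as its recommendation, performs the balancing, and stops. All these pulls count towards τ.

### C. Sample Complexity, Fairness and Variance Guarantees

**Theorem V.1.** *For every continuous $p$ with finite $T_p^\star$, there are δ-PAC algorithms such that*
$$\frac{\mathbb E_\theta N_a}{\mathbb E_\theta\tau_\delta}=w^\star_{p,a}(\theta)\ge p_a(\theta)\qquad\text{for all }a,\ \theta\in\Theta,\ \delta\in(0,1/2),$$
*and $\mathbb E_\theta\tau_\delta/L\to T_p^\star(\theta)$ locally uniformly on Θ. If $p=q$ is a locally Lipschitz rule, then $\mathbb E_\theta[\tau_\delta^\alpha]$ is also locally bounded in θ, for every δ and every $\alpha\in(0,3/2)$.*

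Thus the expected allocation can equal the optimal one identically, and the exponent in Theorem IV.2 is sharp.

**Theorem V.2.** *Let $q$ have a kink at $\theta^\circ$, and let $0<\varepsilon_\delta\to0$. In each of the following cases, for every small enough $U$, there is a family of δ-PAC algorithms that is exactly $(1-\varepsilon_\delta)q$-fair on all of Θ, is efficient on $U$, and has the stated variance.*

1. *If $\liminf\varepsilon_\delta\sqrt{L\log L}>\kappa$ and $q(\theta^\circ)\ne w^\star(\theta^\circ)$, then $V_\delta=O(L)$.*
2. *If $\varepsilon_\delta\le L^{-1/2}$ for small δ, then $V_\delta=O(L/\varepsilon_\delta)$.*

The condition $q(\theta^\circ)\neq w^\star(\theta^\circ)$ says that the price of fairness of [1] exceeds one at $\theta^\circ$. If $T_q^\star$ is not constant on $U$, Lemma A.2 applied to τ gives $V_\delta=\Omega(L)$ for every efficient family. We obtain the following.

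**Corollary V.1.** *Suppose that $q$ has a kink at $\theta^\circ$, that $q(\theta^\circ)\ne w^\star(\theta^\circ)$, and that $T_q^\star$ is not constant near $\theta^\circ$. Let $\varepsilon_\delta\to0$, and let $U$ be small enough. Among efficient, exactly fair families, the optimal local variance is as follows.*

| Slack | Optimal $V_\delta$ |
|---|---|
| $\liminf\varepsilon_\delta\sqrt{L\log L}>\kappa$ | of order $L$ |
| $\varepsilon_\delta>0$ and $\limsup\varepsilon_\delta\sqrt{L\log L}<\kappa$ | of order $L/\varepsilon_\delta$ |
| $\varepsilon_\delta=0$ | infinite |

For $\varepsilon_\delta=c/\sqrt{L\log L}$, the order jumps from $L$ to $L^{3/2}\sqrt{\log L}$ as $c$ decreases through κ.

## VI. Example: The Agonistic Rule

The agonistic constraints of [1] are $p=p_0q$, with $q_a\propto1/\max(\Delta_a,\Delta_{\min})$ and $\Delta_{\min}=\min_{a\ne a^\star}\Delta_a$. This rule is locally Lipschitz on Θ. Let $K\ge3$. Suppose that at $\theta^\circ$ arm 1 is best, arms 2 and 3 have gap Δ, and all other gaps are larger. Nearby,
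$$\Delta_{\min}=\tfrac12(\Delta_2+\Delta_3)-\big|\tfrac12(\theta_3-\theta_2)\big|.$$
Only the unnormalized weight of arm 1 involves the absolute value. Differentiating gives a kink with
$$u=\tfrac12(e_3-e_2),\qquad b=\frac{q_1}{\Delta}(e_1-q),\qquad\|b\|_1=\frac{2q_1(1-q_1)}{\Delta},$$
where $q$ is evaluated at $\theta^\circ$.

For $K=3$, the vector $q(\theta^\circ)$ is uniform and $T=12/\Delta^2$. The unconstrained characteristic time is $2(1+\sqrt2)^2/\Delta^2<T$, so Corollary V.1 applies. By symmetry and convexity, the minimum in (2) is attained at some $w=(1-2s,s,s)$. This vector lies in Ω exactly when $1/4\le s\le1/3$. Hence $v=\Delta^2/8$ and
$$\kappa=\beta\cdot\frac4{9\Delta}\cdot\frac{\Delta}{\sqrt8}=\frac{\sqrt2}{9}\,\beta\approx0.0440,$$
for every Δ.

For $K\ge4$, moving a little mass from arm 4 to arm 2 keeps $q(\theta^\circ)$ in Ω and lowers the objective in (2). The threshold is then determined by an allocation that is itself unfair.

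## VII. Conclusions

Model-dependent fairness can be enforced at every confidence level with no first-order increase in sample complexity. Near a kink of the rule, its cost is a variance that jumps at an explicit value of the slack and becomes unbounded when the slack is zero.

The results have three limitations. (i) The variance bounds are worst-case over a neighborhood of the kink, and the algorithms of Theorem V.2 are only shown to be efficient on that neighborhood. (ii) The critical case $\varepsilon_\delta\sqrt{L\log L}\to\kappa$ is not resolved. (iii) Balancing uses the expected counts of the earlier phases as a function of θ. This function is determined by the algorithm, but we do not address the cost of computing it.

## References

[1] A. Russo and F. Vannella. Fair best arm identification with fixed confidence. arXiv:2408.17313, 2024.

[2] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

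[3] G. Gan et al. Fairness-aware design for contextual experiments: Guaranteeing reliability and equity in heterogeneous subgroups. arXiv:2611.01867, 2026.

[4] T. Zhu, Y. Wu and Z. Zheng. Selection of the best policy under fairness constraints for subpopulations. arXiv:2605.09945, 2026.

[5] K. Balagopalan, T. N. Nguyen, Y. Zhao and K.-S. Jun. Fixing the loose brake: Exponential-tailed stopping time in best arm identification. *ICML*, 2025.

[6] F. Hu, W. F. Rosenberger and L.-X. Zhang. Asymptotically best response-adaptive randomization procedures. *J. Statist. Plann. Inference*, 2006.

[7] R. Yagouti, R. Degenne and E. Kaufmann. On response-adaptive targeting strategies for multi-treatment experiments. arXiv:2606.17777, 2026.

[8] H. Doss and J. Sethuraman. The price of bias reduction when there is no unbiased estimate. *Ann. Statist.*, 1989.

[9] K. Hirano and J. R. Porter. Impossibility results for nondifferentiable functionals. *Econometrica*, 2012.

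[10] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[11] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

[12] M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 1994.

[13] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.

[14] O. Holtz, F. Nazarov and Y. Peres. New coins from old, smoothly. *Constr. Approx.*, 2011.

[15] J. Taylor. Dice enterprises and polynomial approximation: Uniform query tails. arXiv:2610.38964, 2026.

[16] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.

[17] D. S. Lubinsky. On the Bernstein constants of polynomial approximation. *Constr. Approx.*, 2007.

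[18] R. S. Varga and A. J. Carpenter. On the Bernstein conjecture in approximation theory. *Constr. Approx.*, 1985.

## Appendix A. Lower Bounds

In asymptotic statements, $C$ denotes a constant that may change between occurrences and does not depend on δ or ε.

### A. Preliminaries

Fix $d\in\mathbb R^K$ with $\langle u,d\rangle=1$. Put $\theta^x=\theta^\circ+xd$, and write $\mathbb E_x$ and $\mathbb P_x$ for the corresponding expectation and law. Define
$$S=\sum_{t\le\tau}d_{a_t}(r_t-\theta^\circ_{a_t}),\qquad I=\sum_ad_a^2N_a\le|d|^2\tau,\qquad\Lambda_z=e^{zS-z^2I/2}.$$
For real $x$, $\Lambda_x$ is the likelihood ratio of $\theta^x$ to $\theta^\circ$ at time τ.

**Lemma A.1.** *Let $W$ be a bounded function of the history at τ that vanishes outside $\{\tau\le t,\ I\le I_0\}$. Then $g(x)=\mathbb E_xW$ extends to an entire function, and $|g(x+iy)|\le e^{y^2I_0/2}\,\mathbb E_x|W|$.*

*Proof.* Take $g(z)=\mathbb E_0[W\Lambda_z]$. It is entire because $S\mathbf 1_{\{\tau\le t\}}$ has all exponential moments. The bound follows from $|\Lambda_{x+iy}|=\Lambda_xe^{y^2I/2}$. ∎

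The next lemma is a form of the sequential Cramér–Rao inequality.

**Lemma A.2.** *Let $W$ be a function of the history at τ. If $\operatorname{Var}_\theta W\le V$ and $\mathbb E_\theta\tau\le M$ on a ball, then $\mathbb E_\theta W$ is $\sqrt{2VM}$-Lipschitz on that ball.*

*Proof.* Let $f,f'$ be the densities of the stopped history under $\theta,\theta'$. Then
$$h^2:=\int(\sqrt f-\sqrt{f'})^2\le\mathrm{KL}(f,f')\le M|\theta-\theta'|^2/2.$$
The difference of means is $D=|\int(W-\mathbb E_\theta W)(f-f')|$, and Cauchy–Schwarz gives $D\le h(2\sqrt V+D)$. Apply this on ever finer subdivisions of the segment from θ to θ′. ∎

Let $N_+$ and $q_+(x)$ be the sums of $N_a$ and of $q_a(\theta^x)$ over $\{a:b_a>0\}$. By (1), for some real ℓ,
$$q_+(x)=q_+(0)+\ell x+\tfrac12\|b\|_1|x|+o(x).\tag{5}$$
From now on, let $W=N_+-q_+(0)\tau$, so that $|W|\le\tau$. Summing the fairness constraints at $\theta^x$ over $\{a:b_a>0\}$ and over its complement gives
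$$\frac{\mathbb E_xW}{\mathbb E_x\tau}\in(1-\varepsilon)q_+(x)-q_+(0)+[0,\varepsilon].\tag{6}$$

### B. Proof of Theorem IV.1

Choose $c\in(0,\kappa)$ such that $\varepsilon\le c/\sqrt{L\log L}$ for small δ. Choose $J>1/v$ with $\sigma:=c\sqrt J<\beta\|b\|_1$.

*Step 1: a least informative direction.* By Cauchy–Schwarz,
$$\min_{\langle u,d\rangle=1}\sum_aw_ad_a^2=\Big(\sum_au_a^2/w_a\Big)^{-1}.$$
The objective on the left is convex in $d$ and linear in $w$. Sion's minimax theorem gives $\inf_d\max_{w\in\Omega}T\sum_aw_ad_a^2=1/v$. Fix $d$ such that
$$T\sum_aw_ad_a^2<J\quad\text{for all }w\in\Omega.\tag{7}$$

*Step 2: runs of ordinary length have $I\le JL$.* For $n\in[0,\infty)^K$, let
$$\Gamma(n)=\inf_\lambda\sum_an_a(\theta_a^\circ-\lambda_a)^2/2,$$
where $\lambda\in\Theta$ ranges over the instances whose best arm differs from that of $\theta^\circ$. By [2], $\Gamma(n)=\|n\|_1/T(n/\|n\|_1,\theta^\circ)$. Consider the compact sets
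$$\mathcal B_\gamma=\Big\{n\ge0:\ \|n\|_1\le(1+\gamma)T,\ \sum_ad_a^2n_a\ge J\Big\}.$$
If $n\in\mathcal B_0$ had $\Gamma(n)\ge1$, then $n/\|n\|_1$ would lie in Ω, contradicting (7). By compactness, $\Gamma<1$ on $\mathcal B_\gamma$ for some $\gamma\in(0,1)$.

Compactness also gives $\gamma',\rho>0$ and a finite set of alternatives with the following property. For each $n\in\mathcal B_\gamma$, some λ in the set satisfies
$$\sum_an_a(\theta_a^x-\lambda_a)^2/2\le1-2\gamma'\quad\text{for all }|x|\le\rho.$$
Shrink ρ so that, for $|x|\le\rho$, we have $\theta^x\in U$, the function $q_+$ is Lipschitz, and $\mathbb E_x\tau\le(1+\gamma/2)TL$ for small δ.

The log-likelihood ratio of $\theta^x$ to λ at time τ is $\sum_aN_a(\theta_a^x-\lambda_a)^2/2+M_\tau$. Here $M$ is a $\mathbb P_x$-martingale whose increments have bounded variance. By Kolmogorov's inequality, it exceeds $\gamma'L$ by time $2TL$ with probability at most $C/L$.

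Outside these finitely many events, $N/L\in\mathcal B_\gamma$ implies that one of the log-likelihood ratios is at most $(1-\gamma')L$. For each λ, this happens together with a correct recommendation with $\mathbb P_x$-probability at most $e^{(1-\gamma')L}\delta=e^{-\gamma'L}$. An incorrect recommendation has probability at most δ. Therefore
$$\mathbb P_x\big(\tau\le(1+\gamma)TL,\ I>JL\big)\le C/L,\qquad|x|\le\rho.\tag{8}$$

*Step 3: the other runs contribute almost a quadratic.* Suppose that the theorem fails, and put $\bar V=\max(V_\delta,L)$. Then $\omega:=\varepsilon\bar V/L\to0$ along a sequence $\delta\to0$, to which we restrict attention. Let $t_j=2^jTL$ and
$$B_0=\{\tau\le t_1,\ I\le JL\},\quad B_1=\{\tau\le t_1,\ I>JL\},\quad B_j=\{t_{j-1}<\tau\le t_j\}\ \ (j\ge2).$$
Chebyshev's inequality and (8) give $\mathbb P_x(B_j)\le C\bar V/t_j^2$ for $j\ge1$ and $|x|\le\rho$.

Let $g_j(x)=\mathbb E_x[W\mathbf 1_{B_j}]$. Lemma A.1 and Cauchy's estimates on circles of radius $t_j^{-1/2}$ give
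$$|g_j^{(k)}(x)|\le C\bar V\,t_j^{k/2-1},\qquad j\ge1,\quad 0\le k\le3,\quad|x|\le\rho/2.$$
Let $Q$ be the second-order Taylor polynomial at 0 of $\sum_{j\ge1:\,t_j\le\varepsilon^{-2}}g_j$. Using $k=3$ for these indices and $k=0$ for the larger ones, we obtain
$$\Big|\sum_{j\ge1}g_j(x)-Q(x)\Big|\le C\bar V\big(\varepsilon^{-1}|x|^3+\varepsilon^2\big),\qquad|x|\le\rho/2.\tag{9}$$
The sum defining $Q$ has at most $C\log(1/\varepsilon)\le C/\varepsilon$ terms. Since $\bar V\le L/\varepsilon$ for small δ, the bounds with $k\le2$ give
$$\frac{|Q(\varepsilon z)|}{\varepsilon L}\le C\big(\varepsilon^{-2}+\varepsilon^{-1}|z|+\varepsilon^{-1}|z|^2\big),\qquad z\in\mathbb C.\tag{10}$$

*Step 4: rescaling.* Define the entire function
$$G_\delta(z)=\frac{g_0(\varepsilon z)+Q(\varepsilon z)}{\varepsilon TL}.$$
For real $y$ with $|y|\le\rho/(2\varepsilon)$, (9) gives
$$\Big|G_\delta(y)-\frac{\mathbb E_{\varepsilon y}W}{\varepsilon TL}\Big|\le C\omega(1+|y|^3).\tag{11}$$
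With (6), this yields $|G_\delta(y)|\le C(1+|y|)^3$ in that range. The same bound holds for all other real $y$. Indeed, there $\varepsilon^{-1}\le C|y|$, and we can use (10) and $|g_0|\le2TL$.

Let $R=\sqrt{2\log(1/\varepsilon)/(\varepsilon^2JL)}$, which tends to infinity. On the strip $|\operatorname{Im}z|\le R$, Lemma A.1 gives $|g_0(\varepsilon z)|\le2TL/\varepsilon$. With (10), this gives $|G_\delta(z)|\le C\varepsilon^{-2}(1+|z|)^3$ on the strip.

Apply Hadamard's three-lines theorem to $G_\delta(z)/(z\pm i)^3$ on the upper and lower halves of the strip. We obtain
$$|G_\delta(z)|\le C(1+|z|)^3e^{\sigma_\delta|\operatorname{Im}z|},\qquad\sigma_\delta=\frac{2\log(1/\varepsilon)}R=\sqrt{2JL\,\varepsilon^2\log(1/\varepsilon)}.$$
The function $\varepsilon^2\log(1/\varepsilon)$ increases near zero. Hence $\varepsilon\le c/\sqrt{L\log L}$ implies $\limsup\sigma_\delta\le\sigma$.

*Step 5: the contradiction.* By Montel's theorem, a subsequence of $G_\delta$ converges to an entire function $G$ of type at most σ that is real on ℝ. For fixed real $y$, efficiency gives $\mathbb E_{\varepsilon y}\tau/(TL)\to1$. By (5), (6) and (11),
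$$G(y)\in\ell y+\tfrac12\|b\|_1|y|-q_+(0)+[0,1].$$
Thus $f(y)=2\big(G(y)-\ell y+q_+(0)-\tfrac12\big)/\|b\|_1$ is within $1/\|b\|_1$ of $|y|$ on ℝ. The function $\sigma f(x/\sigma)$ has type at most one and is within $\sigma/\|b\|_1<\beta$ of $|x|$. This contradicts the definition of β. ∎

### C. Proof of Theorem IV.2

Suppose that $\mathbb E_x[\tau^{3/2}]\le M$ and $\theta^x\in U$ for $|x|\le\rho$. For $j\ge0$, let
$$B_j=\{4^{j-1}<\tau\le4^j\},\qquad m_j(x)=\mathbb E_x[\tau\mathbf 1_{B_j}],\qquad g_j(x)=\mathbb E_x[W\mathbf 1_{B_j}].$$
Then $2^jm_j(x)\le2\,\mathbb E_x[\tau^{3/2}\mathbf 1_{B_j}]\le2M$, and $2^jm_j(0)\to0$. In particular, $\mathbb E_x\tau=\sum_jm_j(x)$ is continuous.

Put $D_j(x)=g_j(x)+g_j(-x)-2g_j(0)$. By (5) and (6) with $\varepsilon=0$,
$$2^k\sum_jD_j(2^{-k})\longrightarrow\|b\|_1\,\mathbb E_0\tau>0\quad\text{as }k\to\infty.\tag{12}$$
We have $|g_j|\le C2^{-j}$. Lemma A.1 and Cauchy's estimate with radius $2^{-j}\rho/2$ give $|g_j''|\le C2^j$ on $[-\rho/2,\rho/2]$. Hence $2^k|D_j(2^{-k})|\le C2^{-|j-k|}$ for large $k$.

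Since $\Lambda_x^2=\Lambda_{2x}e^{x^2I}$, Cauchy–Schwarz gives
$$m_j(x)^2\le e^{x^2|d|^24^j}m_j(0)\,m_j(2x).$$
So $2^km_j(\pm2^{-k})\to0$ when $k\to\infty$ with $j-k$ fixed, and therefore $2^kD_j(2^{-k})\to0$. By dominated convergence, the left side of (12) tends to zero, a contradiction. ∎

### D. Proof of Proposition IV.1

Take $d=u/|u|^2$, and let $h(x)=\mathbb E_x[1-N_+/\tau]$. We have $0\le1-N_+/\tau\le1$ and $\Lambda_x+\Lambda_{-x}\ge2-x^2I$. Thus, for small $x>0$,
$$2h(0)-h(x)-h(-x)\le x^2\,\mathbb E_0\tau/|u|^2.$$
As in (6), $1-h(x)\in(1-\varepsilon)q_+(x)+[0,\varepsilon]$. By (5), the left side is therefore at least $(1-\varepsilon)(\|b\|_1x+o(x))-2\varepsilon$. Take $x=4\varepsilon/\|b\|_1$ if $\varepsilon>0$, and let $x\downarrow0$ if $\varepsilon=0$. ∎

## Appendix B. The Test-and-Balance Algorithm

It suffices to treat small δ. In Theorem V.1, an algorithm for a smaller risk can be used at larger δ, and in Theorem V.2 the algorithm of Theorem V.1 can be used there. We call a quantity *negligible* if it is $O(L^{-k})$ for every $k$. For a vector-valued function, $\|\cdot\|_\infty$ is the supremum over arguments and coordinates.

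### A. The test

**Lemma B.1.** *Suppose that the design pulls every arm and lasts at most $CL$ rounds. Then the recommendation errs with probability at most δ. The length $\tau'$ of the test phase satisfies $\mathbb E_\theta[\tau'^k]=O(L^k)$ for each $k$, uniformly on compact subsets of Θ.*

*Proof.* An error requires an arm $a\ne a^\star$ and counts $n,m$ such that the mean of the first $n$ rewards of $a$ exceeds the mean of the first $m$ rewards of $a^\star$ by at least
$$\sqrt{2(1/n+1/m)\log\big(K(n+m)^4/\delta\big)}.$$
This event has probability at most $\delta/(K(n+m)^4)$. The sum over $a,n,m$ is less than δ.

After $s$ sweeps, all empirical means are within $\Delta_{\min}/4$ of the true means, except with probability $Ce^{-s/C}$. In that case $Z\ge s\Delta_{\min}^2/16$. This exceeds the threshold in (4) for all $s\ge C'L$, if $C'$ is large enough. The moment bounds follow. ∎

Let $g(\theta)$ be the vector of expected counts at the end of the test. By Lemmas B.1 and A.2, $g$ is locally Lipschitz on Θ.

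Let $\mathcal E$ be the event that, for every arm and every $n\ge\sqrt L$, the mean of its first $n$ rewards is within $L^{-1/8}$ of its expectation. The complement of $\mathcal E$ has negligible probability. If $\tau'=0$ on $\mathcal E$, then $\mathbb E_\theta[\tau'^2]$ is negligible by Cauchy–Schwarz.

### B. Balancing

Let $h:\mathbb R^K\to\mathbb R^K$ be bounded and continuous, and let $n_0<n_1<\cdots$ be positive integers. Put $D_j=h-P_{1/n_{j-1}-1/n_j}h$, and choose positive numbers $c_j\ge\|D_j\|_\infty$. The *ladder* of $h$ consists of the probes
$$(n_j,\ D_j+c_j\mathbf 1,\ c_j/n_j),\qquad j\ge1.$$
Probe $j$ lasts at most $4Kn_j$ rounds. Since $P_{1/n_j}D_j=P_{1/n_j}h-P_{1/n_{j-1}}h$, formula (3) shows that the first $J$ probes contribute
$$P_{1/n_J}h-P_{1/n_0}h+2\sum_{j=1}^Jc_j\mathbf 1.\tag{13}$$
If $h$ is λ-Lipschitz and $n_j=4^jn_0$, we can take $c_j=2\lambda\sqrt{K/n_j}$.

**Lemma B.2.** *Let $H:\Theta\to[0,\infty)^K$ be continuous, and let $\eta\in(0,1]$.*

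*(i) Some sampling procedure has expected counts $H(\theta)+\eta\mathbf 1$ for all $\theta\in\Theta$. If $H$ is locally Lipschitz, the procedure can be chosen so that its length has locally bounded moments of every order $\alpha<3/2$.*

*(ii) If $H$ vanishes on a neighborhood of $U$, some routine has expected counts within η of $H$ in each coordinate on all of Θ, and its length has second moment at most one on $U$.*

*Proof.* A smooth, locally finite partition of unity gives $H=\sum_{i\ge1}H_i$, where each $H_i\ge0$ has compact support in Θ. Extend $H_i$ by zero. It is uniformly continuous, so $\|H_i-P_sH_i\|_\infty\to0$ as $s\to0$.

(i) For each $i$, use the base probe $(n_{i0},H_i,n_{i0}^{-3})$ and an infinite ladder of $H_i$ starting from $n_{i0}$. Choose the integers $n_{ij}$ so large, and the $c_{ij}$ so small, that
$$n_{i0}^{-2}+2\sum_jc_{ij}\le\eta2^{-i}.$$
The probabilities then sum to at most one. By (3) and (13), the expected counts are $H+c\mathbf 1$ for a known constant $c\le\eta$. Finally, pull every arm once with probability $\eta-c$.

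If $H$ is locally Lipschitz, let $\lambda_i\ge1$ be a Lipschitz constant of $H_i$. Use $n_{ij}=4^jn_{i0}$, and require in addition that $n_{i0}\ge\max(e^{i+\lambda_i},\|H_i\|_\infty)$. For $\alpha<3/2$, the ladders contribute at most
$$C\sum_{i,j}\lambda_in_{ij}^{\alpha-3/2}<\infty$$
to the moment of order α. Base probe $i$ contributes at most
$$C\big(n_{i0}^{-1}+n_{i0}^3\|H_i\|_\infty^2\,\mathbb P_\theta(Y\in\operatorname{supp}H_i)\big)\tag{14}$$
to the second moment. All but finitely many supports stay a fixed distance away from a given compact subset of Θ. For these, the probability in (14) is at most $Ce^{-n_{i0}/C}$ on that set. Hence the sum of (14) over $i$ is locally bounded.

(ii) Use only the base probes. All supports are now a fixed distance away from $U$. Take $n_{i0}$ so large that $n_{i0}^{-2}+\|H_i-P_{1/n_{i0}}H_i\|_\infty\le\eta2^{-i}$ and that (14) is at most $2^{-i}$ on $U$. ∎

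**Lemma B.3.** *Let $\varepsilon>0$. Suppose that an algorithm has finite expected counts $g$ that are continuous on Θ, and that the margins $\mu_a=g_a-(1-\varepsilon)q_a\sum_{a'}g_{a'}$ are positive on $U$. Then it can be made exactly $(1-\varepsilon)q$-fair on Θ by appending a routine whose length has second moment at most one on $U$.*

*Proof.* Let $m=\frac12\min_a\min_U\mu_a$, and set
$$H=q\cdot\max_a\frac{(m-\mu_a)_+}{\varepsilon q_a}.$$
This function is continuous and vanishes near $U$. Adding it to $g$ raises every margin to at least $m$. Errors of size η in the counts change a margin by at most $(K+1)\eta$. Apply Lemma B.2(ii) with $\eta=\min(1,m/(K+1))$. ∎

### C. Proof of Theorem V.1

We first check that $w_p^\star$ is unique. All minimizers share the coordinate $w_{a^\star}$, since otherwise their midpoint would be strictly better. Each other coordinate takes the least value compatible with its constraint and with the optimal value, since part of any excess could be moved to $a^\star$. Berge's theorem, applied to $1/T$, now shows that $w_p^\star$ and $F=T_p^\star w_p^\star$ are continuous. Their coordinates are positive because $T_p^\star$ is finite.

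Let $\Theta_k$ be compact sets that exhaust Θ, with $\Theta_k\subset\operatorname{int}\Theta_{k+1}$. Design $k$ pulls each arm $\lceil\sqrt L\rceil$ times and computes the means $X$. If $X\in\Theta_{k+1}$, it raises each count to $(1+1/k)LF_a(X)$ whenever this is larger.

Fix $k$. On $\mathcal E$, uniformly over $\theta\in\Theta_k$, the counts divided by $L$ tend to $(1+1/k)F(\theta)$, and $Z/L\to1+1/k$. So $\tau'=0$ on $\mathcal E$ for large $L$. Consequently there are numbers $L_k\uparrow\infty$ such that design $k$ satisfies
$$|g/L-(1+1/k)F|\le1/k\quad\text{on }\Theta_k,\text{ for }L\ge L_k.$$
Use design $k$ when $L_k\le L<L_{k+1}$. Then $g/L\to F$ locally uniformly.

Now define
$$\lambda=\max_a\frac{g_a+1}{w^\star_{p,a}},\qquad H=\lambda w_p^\star-g-\mathbf 1\ge0,$$
and append the procedure of Lemma B.2(i) with $\eta=1$. The expected counts become exactly $\lambda(\theta)w_p^\star(\theta)$, and $\lambda/L\to T_p^\star$ locally uniformly.

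If $p=q$ is locally Lipschitz, then so are $w_p^\star=q$ and $H$. The moment claim follows from Lemmas B.1 and B.2(i). ∎

### D. Proof of Theorem V.2(1)

We use a standard deconvolution kernel.

**Lemma B.4.** *Fix $\zeta>0$ and a dimension $n$. Let χ be a smooth, real, even function on $\mathbb R^n$ that equals one near the closed unit ball and vanishes outside the ball of radius $1+\zeta$. For $\sigma>0$ and $0\preceq\Xi\preceq sI$, let $k_{\sigma,\Xi}$ have Fourier transform $\chi(\omega/\sigma)e^{\omega^\top\Xi\omega/2}$. Then $\int k_{\sigma,\Xi}=1$ and*
$$\int(1+\sigma|z|)\,|k_{\sigma,\Xi}(z)|\,dz\le Ce^{(1+2\zeta)^2s\sigma^2/2},$$
*where $C$ depends only on $n,\zeta,\chi$. If $h$ has at most linear growth and $Y\sim\mathcal N(x,\Xi)$, then $\mathbb E[(k_{\sigma,\Xi}*h)(Y)]=(k_{\sigma,0}*h)(x)$.*

*Proof.* Rescale to $\sigma=1$. The transform has fixed compact support, and its derivatives up to order $n+2$ are bounded by $C(1+s)^{n+2}e^{(1+\zeta)^2s/2}$. Fourier inversion gives a bound of the same form for $(1+|z|)^{n+2}|k(z)|$, which implies the inequality. The last claim holds because Gaussian convolution multiplies the transform by $e^{-\omega^\top\Xi\omega/2}$. ∎

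*Step 1: constants.* Put $\nu=\sqrt{L\log L}$. Fairness with a smaller slack implies fairness with a larger one, so we may assume that $\varepsilon=c/\nu$ with $c>\kappa$.

By assumption and uniqueness, $T(w^\star(\theta^\circ),\theta^\circ)<T$. Mixing a minimizer of (2) with a little of $w^\star(\theta^\circ)$ gives $w^\circ\in\Sigma$ such that
$$T(w^\circ,\theta^\circ)<T,\qquad\beta\|b\|_1\sqrt{v^\circ}<c,\qquad\text{where }v^\circ=\frac1T\sum_a\frac{u_a^2}{w_a^\circ}.$$
Choose $c_1$ strictly between $\beta\|b\|_1/c$ and $1/\sqrt{v^\circ}$. Then choose $\zeta\in(0,1)$ and $c_2>0$ so small that
$$\frac{(\beta+\zeta)\|b\|_1}{c_1}<c,\qquad\max\Big(c_1^2v^\circ,\ \frac{c_2^2}{T\min_aw_a^\circ}\Big)\le\Big(\frac{1-\zeta}{1+2\zeta}\Big)^2.\tag{15}$$
Set $\sigma_i=c_i\nu$ and $m_a=\lceil(1-\zeta)TLw_a^\circ\rceil$.

Let $U$ have radius ρ. Let $U'$ be the concentric ball of radius $2\rho$, and let Π be the projection onto $U'$. Take ρ so small that $U'\subset\Theta$, that $q$ and $T_q^\star$ are Lipschitz on $U'$, and that on $U'$
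$$T_q^\star\ge(1-\zeta/2)T,\qquad q\ge q(\theta^\circ)/2,\qquad T(w^\circ,\cdot)\le T_q^\star.$$

*Step 2: a nearly unbiased estimate of $q$.* Let $Y\sim\mathcal N(\theta,\Xi)$ with $\Xi=\operatorname{diag}(1/m_a)$. Take an entire function $f$ of type at most one that is real on ℝ and within $\beta+\zeta$ of $|x|$. Set $f_1(x)=f(\sigma_1x)/\sigma_1$. By the Paley–Wiener–Schwartz theorem, the Fourier transform of $f_1$ is supported in $[-\sigma_1,\sigma_1]$. Hence $k_{\sigma_1,0}*f_1=f_1$.

The function $\bar\varphi=\varphi\circ\Pi$ has a Lipschitz constant $\lambda_\rho$ that tends to zero with ρ. By Lemma B.4, $\|k_{\sigma_2,0}*\bar\varphi-\bar\varphi\|_\infty\le C_0\lambda_\rho/\sigma_2$, with $C_0$ independent of ρ. Put
$$\xi_a=\frac{(\beta+\zeta)|b_a|}{\sigma_1}+\frac{C_0\lambda_\rho}{\sigma_2},$$
and define
$$\hat q(y)=A(y)+b\,(k_{\sigma_1,u^\top\Xi u}*f_1)(\langle u,y-\theta^\circ\rangle)+(k_{\sigma_2,\Xi}*\bar\varphi)(y)+\xi-\|\xi\|_1\,q(\theta^\circ).$$
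The coordinates of $\hat q$ sum to one. Let $\tilde q(\theta)=\mathbb E_\theta\hat q(Y)$. For ρ small enough, Lemma B.4 and the first part of (15) give a constant $c'<c$ such that
$$\tilde q_a(\theta)\ge q_a(\theta)-\|\xi\|_1\,q_a(\theta^\circ)\ge(1-c'/\nu)\,q_a(\theta),\qquad\theta\in U.\tag{16}$$

By the second part of (15), the exponential factor in Lemma B.4 is at most $L^{(1-\zeta)/2}$ for both kernels. So $\hat q$ is uniformly within $C\nu^{-1}L^{(1-\zeta)/2}$ of $A+b|\langle u,\cdot-\theta^\circ\rangle|+\bar\varphi$. The latter function is Lipschitz and equals $q$ on $U'$. Hence
$$|\hat q(y)-q(x)|\le C\big(L^{-\zeta/2}+|y-x|\big),\qquad y\in\mathbb R^K,\ x\in U'.\tag{17}$$

*Step 3: the design.* Let $\eta=1/\log L$, $\pi=\eta^2$ and $c_0=\frac{\zeta T}8\min_a\min(w_a^\circ,q_a(\theta^\circ))$. Pull each arm $\lfloor c_0L\rfloor$ times, and let $X$ be the projection of the empirical means onto $U'$. Set the budget $\bar\tau=(1+\eta)L\,T_q^\star(X)$. Then proceed as follows.

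- With probability $1-\pi$, raise the counts to $\bar\tau\,(q(X)-\pi w^\circ)/(1-\pi)$.
- With probability π, take $m_a$ fresh samples of each arm $a$, with means $Y$. Let $D=\hat q(Y)-q(X)$, replaced by zero if its norm exceeds $\pi^2$. Raise the counts to $\bar\tau\,(w^\circ+D/\pi)$.

By the choice of $c_0$ and ρ, these targets exceed the pulls already made when $L$ is large. In both cases they sum to $\bar\tau$.

*Step 4: analysis on $U$.* On $\mathcal E$, the counts are at least $(1+\eta)(1-C\eta^2)L\,T_q^\star(\theta)\,w$, where $w$ is $q(\theta)$ or $w^\circ$. Both satisfy $T(w,\theta)\le T_q^\star(\theta)$. Hence $Z\ge(1+\eta)(1-C\eta^2)L$ after enlarging $C$, and this exceeds the threshold in (4). So $\tau'=0$ on $\mathcal E$.

The length of the design is within $K$ of $\bar\tau$, and $\mathbb E_\theta|X-\theta|^2=O(1/L)$. The design and test together are therefore efficient on $U$ and have variance $O(L)$.

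By (17) and Gaussian tails, truncating $D$ changes the expected counts by a negligible amount. Since $Y$ is independent of $X$, the expected counts given $X$, without truncation, are
$$\bar\tau\,(q(X)-\pi w^\circ)+\bar\tau\,\big(\pi w^\circ+\tilde q(\theta)-q(X)\big)=\bar\tau\,\tilde q(\theta).$$
Thus $g(\theta)=\mathbb E_\theta[\bar\tau]\,\tilde q(\theta)+o(1)$, uniformly on $U$. By (16), the margins satisfy
$$\mu_a\ge(c-c')\,q_a(\theta)\,\mathbb E_\theta[\bar\tau]/\nu-o(1)>0.$$
Lemma B.3 completes the proof. ∎

### E. Proof of Theorem V.2(2)

Use the design of Step 3 with $\pi=0$. This requires only that ρ and $c_0$ be small, and does not use $w^\circ$. Let $F=T_q^\star q$. The target counts are $(1+\eta)LF(X)$. As in Step 4, the counts at the end of the test have variance $O(L)$ on $U$, and
$$|g-(1+\eta)LF|\le C\sqrt L\quad\text{on }U.$$
By Lemma A.2, $g$ is $CL$-Lipschitz on $U$.

Let $L'=(1+\eta)L+C_1\sqrt L$, with $C_1$ to be chosen. Let $h$ be the composition of $L'F-g$ with the projection onto $U$. For $L\ge C_1^2$, the function $h$ is $CL$-Lipschitz, with $C$ independent of $C_1$.

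Use the ladder of $h$ with $n_j=4^j\lceil L\rceil$ and $c_j=CL/\sqrt{n_j}$. Stop it at the first $J\ge1$ for which $n_J\ge C_2\varepsilon^{-2}$, with $C_2$ to be chosen. Since $\varepsilon\le L^{-1/2}$, we have $n_J=O(\varepsilon^{-2})$. The number
$$\bar c=n_0L^{-1/2}+2\sum_{j=1}^Jc_j$$
is at most $C\sqrt L$, with $C$ independent of $C_1$ and $C_2$. Choose $C_1$ so that $h\ge\bar c\mathbf 1$, and add the base probe $(n_0,\,h-\bar c\mathbf 1,\,L^{-1/2})$. The probabilities sum to $O(L^{-1/2})$, so this is a valid routine.

By (3) and (13), the routine contributes exactly $P_{1/n_J}h$. The total expected counts are continuous on Θ. On $U$, they are within $CL\varepsilon/\sqrt{C_2}$ of $L'F$. The vector $L'F$ has margins $\varepsilon L'T_q^\star q_a$, so all actual margins are positive on $U$ once $C_2$ is large. Efficiency holds because $L'/L\to1$.

Since $\|h\|_\infty=O(\sqrt L)$, the base probe lasts $O(L)$ rounds. The second moment of the routine's length is therefore at most
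$$C\Big(L^{3/2}+\sum_{j=1}^Jc_jn_j\Big)=O\big(L^{3/2}+L\sqrt{n_J}\big)=O(L/\varepsilon).$$
Lemma B.3 completes the proof. ∎
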